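\documentclass{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}

\title{Deterministic Query Complexity of Equal-Length Envy-Free\\ Cake Cutting with Three Agents and Four Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of finding an $\eps$-envy-free division of a cake among $n$ additive agents, with all bundles of length exactly $1/n$ and at most $2n-2$ cuts.
Kawase, Roy, and Sanpui showed that this is the optimal number of cuts for exact envy-freeness when $n$ is a prime power.
For such $n$, their discretization method solves the problem with $O(n^2/\eps)$ Robertson--Webb queries.
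We determine, up to a polylogarithmic factor, how far this bound can be improved for three agents.
Every deterministic protocol needs $\Omega(\eps^{-2/3})$ queries, and $O(\eps^{-2/3}\log^{5/3}(1/\eps))$ queries suffice.
The lower bound holds for every fixed $n\ge3$, even when an exact solution exists and all densities lie between $1/2$ and $3/2$.
Under the same conditions, randomized protocols need $\Omega(\eps^{-2/5})$ queries.
The lower bounds hide a crossing of two curves along a folded track.
The upper bound combines a counting argument modulo three with a procedure that reroutes an unknown curve instead of learning it.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Cake cutting models the division of a resource whose parts are valued differently by different agents.
Once a fair allocation is known to exist, two costs remain.
The number of cuts measures how fragmented it is, and the number of queries measures how hard it is to find.

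Kawase, Roy, and Sanpui \cite{krs} studied both costs when each of $n$ agents must receive length exactly $1/n$.
They proved that the worst-case number of cuts is $2n-2$ for proportionality, and also for envy-freeness when $n$ is a prime power.
They ruled out finite deterministic protocols for exact solutions in the Robertson--Webb model.
They also showed that a grid of $O(n^2/\eps)$ queries yields an $\eps$-proportional allocation with $2n-2$ cuts.
The same grid works for envy-freeness whenever an exact solution with $2n-2$ cuts exists.

A grid learns every valuation everywhere, which is often wasteful when there are few agents.
For example, a connected $\eps$-envy-free allocation among three agents takes only $\Theta(\log(1/\eps))$ queries \cite{branzei_nisan}.
We ask how far the dependence on $\eps$ can be reduced when the lengths must be equal.
Our main result is that, for three agents and four cuts, the deterministic query complexity is $\eps^{-2/3}$ up to a polylogarithmic factor.
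Thus, the grid is not optimal, but no deterministic protocol approaches the efficiency of binary search.

The difficulty comes from a loss of monotonicity.
Subtracting a constant from a density does not affect comparisons between bundles of equal length.
Agents with positive densities can therefore behave as if their valuations were signed.

\subsection{Our Results}\label{sec:our-results}

Call a profile of additive valuations \emph{feasible} if it admits an equal-length envy-free allocation with at most $2n-2$ cuts.
For $n=3$, every profile is feasible.
Let $Q_n(\eps)$ be the worst-case number of queries that a deterministic protocol needs to find an equal-length $\eps$-envy-free allocation with at most $2n-2$ cuts on feasible profiles.
We prove
\[
  \Omega\bigl(\eps^{-2/3}\bigr)\le Q_3(\eps)\le O\bigl(\eps^{-2/3}\log^{5/3}(1/\eps)\bigr).
\]

The lower bound holds for every fixed $n\ge3$ (\Cref{thm:lower}).
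Its proof uses two parallel curves with $K$ stations.
Whenever the protocol inspects the station where the curves cross, an adversary inserts a detour that moves the crossing to an uninspected station.
After the curves are folded into a square, every detour has length $O(\sqrt K)$.
Curves of length $O(K^{3/2})$ therefore force $\Omega(K)$ queries (\Cref{sec:curves}).
The same construction gives an $\Omega(\eps^{-2/5})$ bound for bounded-error randomized protocols (\Cref{thm:randomized}).

The upper bound applies to three agents with arbitrary nonatomic valuations (\Cref{thm:upper}).
It is a binary search on winding numbers of three lattice walks of length $N=O(1/\eps)$.
The protocol never computes the winding numbers of the walks themselves.
It samples every $\ell$th point and, where necessary, replaces a walk by another one made of the same steps.
Each replacement costs about $\ell^2$ queries (\Cref{lem:reroute}).
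Balancing this cost against $N/\ell$ gives the exponent $2/3$.

The polynomial bound begins at three agents and at envy-freeness.
With equal lengths and $2n-2$ cuts, $\eps$-envy-freeness for two agents and $\eps$-proportionality for three agents take $O(\log^2(1/\eps))$ queries (\Cref{prop:easy}).
Our lower bounds use the budget of $2n-2$ cuts.
They concern ordinary Robertson--Webb queries and do not cover the two-knife queries of \cite{krs}.

\subsection{Related Work}\label{sec:related-work}

The equal-length model is a case of fair division with market values \cite{barman}.
The closest query bounds concern connected envy-free division without a length constraint.
For additive valuations, polylogarithmic protocols are known for three agents \cite{branzei_nisan}, four agents \cite{hollender_rubinstein}, and five agents \cite{mackenzie_suzuki}.
Mackenzie and Suzuki \cite{mackenzie_suzuki} proved an $\Omega(\eps^{-1/3})$ lower bound, deterministic and randomized, for seven or more additive agents.
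Hollender, Maystre, and Risse \cite{hmr} proved a polynomial lower bound for three agents with identical non-monotone valuations of intervals.

Both lower bounds use the crossing-curves problem of Adler, Daskalakis, and Demaine \cite{adler}.
We take two ideas from this work.
Routing curves through fixed checkpoints so that they cross only at the end of a hidden path is due to \cite{hmr}.
Encoding such curves in additive envy comparisons is due to \cite{mackenzie_suzuki}.
Our encoding also uses cyclic comparisons, as in Stromquist's rigid measure systems \cite{stromquist}, and controls the assignment by summing envy inequalities, as in \cite{krs_ppad}.
The new ingredients in the lower bound are the folded layout, which gives the exponent $2/3$, and the use of equal lengths to work with three additive agents.

Binary search on a boundary index was used for cake cutting by Deng, Qi, and Saberi \cite{deng}.
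Our protocol prepares a partition for two agents and lets the third choose freely, a device that goes back to Woodall \cite{woodall}; see also \cite{asada}.
Segal-Halevi \cite{segal_halevi} used a count modulo three to prove existence for three agents with signed valuations.
The rerouting procedure is what allows us to carry out such a count with $o(1/\eps)$ queries and no monotonicity.

\section{Preliminaries}\label{sec:preliminaries}

The cake is $[0,1]$, and the valuation $v_i$ of agent $i\in\{1,\dots,n\}$ is a nonatomic Borel probability measure.
An allocation $(C_1,\dots,C_n)$ partitions the cake into finite unions of intervals, with finite sets ignored.
Its \emph{cuts} are the points of $(0,1)$ at which the owner changes.
It is \emph{equal-length} if every $C_i$ has length $1/n$.
It is \emph{$\eps$-envy-free} if $v_i(C_i)\ge v_i(C_j)-\eps$ for all $i,j$, and \emph{$\eps$-proportional} if $v_i(C_i)\ge1/n-\eps$ for all $i$.

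We use the query model of \cite{krs}.
The answer to $\textsc{Eval}_i(x)$ is $v_i([0,x])$, and the answer to $\textsc{Cut}_i(r)$ is the least $x$ with $v_i([0,x])=r$.
Computation is free, and the output may have cuts at arbitrary coordinates.

Every profile is feasible when $n$ is a prime power \cite{krs}, by a theorem of Joji\'c, Panina, and \v{Z}ivaljevi\'c \cite{jpz}.
The grid method of \cite{krs} gives $Q_n(\eps)=O(n^2/\eps)$ as follows.
Query the quantiles of each valuation at multiples of $1/B$ and interpolate linearly.
With at most $2n$ cuts, this changes every bundle value by at most $2n/B$.
On a feasible profile, some equal-length allocation with at most $2n-2$ cuts therefore has interpolated envy at most $4n/B$.
Any such allocation has true envy at most $8n/B$.

All distances below are in the maximum norm.
A \emph{lattice walk} is a sequence in $\Z^2$ in which each step changes one coordinate by one or stays in place.
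Asymptotic notation refers to $\eps\to0$, and the constants in the lower bounds may depend on $n$.

\section{Curves with a Hidden Crossing}\label{sec:curves}

This section contains the geometric part of the lower bounds.

\subsection{Chains and Theorem Statement}

Let $R\ge3$ be odd, and let $K\ge R^2$ be an odd multiple of $R$.
We call $1,\dots,K$ \emph{stations}.
A \emph{chain} is an increasing sequence of stations $k_0,\dots,k_m$ such that
\[
  m\ge2,\qquad k_0=1,\qquad k_1=2,\qquad k_{i+1}-k_i\le2R^2\quad(0\le i<m).
\]
For $1\le i\le m-1$, the \emph{record} of station $k_i$ is $(i\bmod2,\,k_{i-1},\,k_{i+1})$.
Every other station, including $k_m$, has a blank record.

\begin{theorem}\label{thm:curves}
There is an integer $L=O(KR)$ and, for every chain, a pair of piecewise linear $2$-Lipschitz curves $\alpha,\beta\colon\R\to\R^2$ with the following properties.
\begin{enumerate}
  \item If $|z|\ge1$, then $\alpha(z)=(z,0)$ and $\beta(z)=(0,z)$.
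  \item Each curve has a family of pairwise disjoint closed parameter intervals in $(-1,1)$, called \emph{slots}, each belonging to one station.
  The slots, their stations, and the values of the curve outside the interiors of the slots do not depend on the chain.
  Within a slot, the curve depends only on the record of its station.
  \item The curves meet.
  If $\|\alpha(z)-\beta(z')\|<1/L$, then $z$ and $z'$ lie in slots of $k_{m-1}$ and $k_m$, in some order.
\end{enumerate}
\end{theorem}

\subsection{Folded Lanes}

We draw four parallel lanes that run back and forth through $K/R$ rows.
Put $W=4R+4$ and $T=6(K/R-1)$.
For $y\in\{-2,-1,1,2\}$, \emph{lane $y$} traverses row $r\in\{0,\dots,K/R-1\}$ at height $6r+(-1)^ry$, between the abscissas $-y$ and $W-y$.
It runs to the right in even rows and to the left in odd rows.
A vertical segment joins the end of each row to the beginning of the next.
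These turns are nested, so the four lanes are disjoint.
The last row is even, and lane $y$ ends at $(W-y,T+y)$.

For $1\le s\le R$, station $rR+s$ lies in row $r$.
Its abscissa is $4s$ if $r$ is even and $W-4s$ if $r$ is odd.
Thus, each lane passes the stations in increasing order.
Let $q_y(k)$ be the point of lane $y$ at station $k$.
The \emph{rung} at $k$ is the vertical segment from $q_{-2}(k)$ to $q_2(k)$.

A \emph{hairpin} of lane $y$ consists of its rows $r$ and $r+1$ and the turn between them, where $(-1)^r$ is the sign of $y$.
The two ends of a hairpin have heights $6r+|y|$ and $6r+6-|y|$.
Their common abscissa is $-y$ if $y>0$ and $W-y$ if $y<0$.
The vertical segment between them is the \emph{chord} of the hairpin.

Chords of different lanes lie on different vertical lines, and no chord meets a rung.
A chord of lane $\pm2$ meets no other lane.
For $\sigma\in\{-1,1\}$, a chord of lane $\sigma$ meets the other lanes in exactly two points.
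Both are interior points of the hairpin of lane $2\sigma$ in the same two rows.

The \emph{fast path} between two points of a lane follows the lane, except that each hairpin lying entirely between the points is replaced by its chord.
It moves horizontally in at most four rows, and its height is monotone.
Hence, a fast path spanning $O(R)$ rows has length $O(R)$.

\subsection{Detours}

\begin{proof}[Proof of \Cref{thm:curves}]
We begin with two lattice walks.
The walk $\Gamma_{-1}$ follows lane $-1$ from $(1,-1)$ to $(W+1,T-1)$ and continues through $(W+3,T-1)$ to $(W+3,-1)$.
The walk $\Gamma_1$ goes up from $(8,-3)$ to $q_1(2)=(8,1)$, follows lane $1$ to $(W-1,T+1)$, and continues through $(W-1,T+3)$ to $(8,T+3)$.
Both have length $O(K)$.
Extend $\Gamma_{-1}$ outward by two horizontal rays and $\Gamma_1$ outward by two vertical rays.
The two extended walks meet only at $q_{-1}(2)=(8,-1)$.

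The \emph{passage} of $\Gamma_\sigma$ at station $k$ consists of the two steps of lane $\sigma$ incident with $q_\sigma(k)$.
Here $k\ge2$ for $\sigma=-1$ and $k\ge3$ for $\sigma=1$.
Fix a chain, and give $k_i$ the sign $\sigma_i=(-1)^i$.
For $1\le i\le m-1$ and $\sigma=\sigma_i$, replace the passage of $\Gamma_\sigma$ at $k_i$ by the following detour.
\begin{enumerate}
  \item From the start of the passage, take the fast path on lane $\sigma$ back to $q_\sigma(k_{i-1})$.
  \item Follow the rung to $q_{-2\sigma}(k_{i-1})$.
  \item Take the fast path on lane $-2\sigma$ to $q_{-2\sigma}(k_{i+1})$.
  \item Follow the rung to $q_\sigma(k_{i+1})$.
  \item Take the fast path on lane $\sigma$ back to the end of the passage.
\end{enumerate}
A walk may overlap itself.
Since $k_{i+1}-k_{i-1}\le4R^2$, the detour spans $O(R)$ rows and has length $O(R)$.

We show that the modified walks meet only at $q^*=q_{\sigma_m}(k_m)$.
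The walk $\Gamma_\sigma$ runs along lanes $\sigma$ and $-2\sigma$, along their chords, and along rungs at chain stations of sign $-\sigma$.
Its remaining parts, including the rays, miss the other walk by the coordinates above.
The two walks use different lanes, chords, and rungs.
Thus, a common point must lie on a rung or a chord of one walk and on a lane of the other.

First consider a rung used by $\Gamma_\sigma$, at a station $k_i$ with $\sigma_i=-\sigma$.
The part used runs from lane $\sigma$ to lane $-2\sigma$.
It meets the lanes of the other walk only at $q_{\sigma_i}(k_i)$.
If $i<m$, then $\Gamma_{\sigma_i}$ does not visit this point.
Indeed, for $i\ge1$ its passage has been removed, and for $i=0$ the walk joins lane $1$ only at station $2$.
Parts 1 and 5 of a detour do not restore the point, because they visit no chain station of the detour's own sign.
If $i=m$, the passage is still present, and we obtain the common point $q^*$.

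Next consider a chord of lane $\sigma$ used by $\Gamma_\sigma$.
It occurs in part 1 or part 5 of a detour.
Its two rows therefore lie between consecutive chain stations and contain no chain station.
The other walk uses lane $2\sigma$ only along fast paths between chain stations.
Each such path either skips the hairpin in these two rows or does not reach it.
Hence, it misses the chord.

Both walks are unions of unit lattice edges, and disjoint unit edges are at distance at least one.
Therefore, if points of the two walks are at distance less than one, each is at distance less than one from $q^*$.
For $\Gamma_{\sigma_m}$, this happens only in the passage at $k_m$.
For the other walk, it happens only in the detour at $k_{m-1}$.

It remains to choose the parametrization.
Allot the same number $\Theta(R)$ of time units to every passage, enough for any detour.
These time intervals are the slots.
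During a slot, the walk completes its passage or detour and then waits.
Every other step takes one time unit.
After waiting at the end if necessary, both walks, without their rays, take the same time $L=O(KR)$.

Translate $(8,-1)$ to the origin and shrink the plane by the factor $1/L$.
Let $\alpha$ traverse $\Gamma_{-1}$ and $\beta$ traverse $\Gamma_1$ during $[-1/2,1/2]$.
Their endpoints now lie on the appropriate half-axes, within distance one of the origin.
Define the curves by property 1 for $|z|\ge1$, and interpolate linearly along the rays in between.
The resulting curves are $2$-Lipschitz and have all three properties.
\end{proof}

\section{Lower Bounds for Three or More Agents}\label{sec:lower}

Fix $n\ge3$.
We encode the two curves of \Cref{thm:curves} near the first two cuts of an allocation.
We then apply an adversary argument to the chain.

\subsection{Encoding the Curves}

Let $e_1,\dots,e_n$ be the standard basis of $\R^n$, and put $e_0=e_n$.
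For $1\le k\le n-1$, define
\[
  d_k=2e_k-e_{k-1}-e_{k+1}
  \quad\text{and}\quad
  \Lambda_k(p)=\sum_{i=1}^n\Bigl(\min\{k,i\}-\frac{ki}{n}\Bigr)p_i .
\]
Then $\Lambda_k(d_l)$ is one if $k=l$ and zero otherwise.
Thus, the vectors $d_k$ form a basis of the hyperplane $\sum_ip_i=0$, with coordinates $\Lambda_k$.
Put
\[
  f_1=\frac{d_1-n(e_1-e_2)}{n-2}
  \quad\text{and}\quad
  f_2=n(e_1-e_2)+(n-2)d_2 .
\]
Both vectors lie in this hyperplane, and the support of $f_k$ is contained in that of $d_k$.
The map $(\Lambda_1,\Lambda_2)$ sends $e_1-e_2$ to $(1/n,-(n-2)/n)$.
Hence, it sends $f_1$ to $(0,1)$ and $f_2$ to $(1,0)$.

Given curves $\alpha=(\alpha_1,\alpha_2)$ and $\beta=(\beta_1,\beta_2)$ from \Cref{thm:curves}, define
\[
  H_1(z)=(\alpha_1(z)-z)\,d_1-\alpha_2(z)f_1
  \quad\text{and}\quad
  H_2(z)=(\beta_2(z)-z)\,d_2-\beta_1(z)f_2 .
\]
These functions vanish for $|z|\ge1$, and their slopes are bounded in terms of $n$.
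Choose $A\ge1$, depending only on $n$, that bounds the absolute values of their entries and of all numbers $\Lambda_k(H_1(z)+H_2(z'))$.
Set
\[
  D=n(4A+2)\quad\text{and}\quad M=3n(2D+2A+1).
\]

For each agent $i$, define $U_i(x)=x+b_i(x)+h_i(x)$ on $[0,nM]$ as follows.
Divide $[0,nM]$ into $n$ intervals of length $M$, indexed cyclically by $1,\dots,n$.
The function $b_i$ starts at zero, rises linearly by $D$ across the middle third of each of the intervals $i$ and $i+1$, and is constant elsewhere.
For $k\in\{1,2\}$ with $(d_k)_i\ne0$ and for $|z|\le1$, put
\[
  h_i(kM+z)=\frac{H_k(z)_i}{(d_k)_i}.
\]
Set $h_i=0$ elsewhere, so that $|h_i|\le A$.
Extend $U_i$ by the constant $nM+2D$ for $x\ge nM$, and define
\[
  v_i([0,\xi])=\bigl(1-\gamma(nM+2D)\bigr)\xi+\gamma\,U_i(2n^2M\xi).
\]
For a sufficiently small $\gamma>0$, depending only on $n$, this is a probability measure with a piecewise constant density in $[1/2,3/2]$.

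We use the scaled coordinate $x=2n^2M\xi$ and call $[0,nM]$ the \emph{active region}.
Its length in the original cake is $1/(2n)$.
Let $u_i$ be the signed measure with distribution function $U_i$.
For bundles of equal length, a difference in $v_i$ is $\gamma$ times the difference in $u_i$.

Suppose that the active region is cut into pieces $X_1,\dots,X_n$ at the points $kM+z_k$, where $|z_k|\le M/3$ for $1\le k\le n-1$.
Write $|X_k|$ for the scaled length and put $X_{n+1}=X_1$.
Then
\begin{equation}\label{eq:piece}
  u_i(X_k)\text{ is within }2A\text{ of }
  \begin{cases}
    |X_k|+D & \text{if } X_k\in\{X_i,X_{i+1}\},\\
    |X_k| & \text{otherwise.}
  \end{cases}
\end{equation}
Put $p_i=u_i(X_i)-u_i(X_{i+1})$.
The two terms $D$ cancel, and $p_i=\sum_k(d_k)_i\,(z_k+h_i(kM+z_k))$.
In vector form,
\begin{equation}\label{eq:p}
  p=\sum_{k=1}^{n-1}z_kd_k+H_1(z_1)+H_2(z_2).
\end{equation}
It follows that
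\begin{equation}\label{eq:decode}
  \sum_{i=1}^np_i=0,\qquad
  \Lambda_1(p)=\alpha_1(z_1)-\beta_1(z_2),\qquad
  \Lambda_2(p)=\beta_2(z_2)-\alpha_2(z_1).
\end{equation}

\begin{lemma}\label{lem:feasible}
The profile $(v_1,\dots,v_n)$ is feasible.
\end{lemma}

\begin{proof}
Choose $z_1,z_2\in(-1,1)$ with $\alpha(z_1)=\beta(z_2)$.
For $k\ge3$, put $z_k=-\Lambda_k(H_1(z_1)+H_2(z_2))$.
Then $|z_k|\le A$ for all $k$, and \eqref{eq:p} and \eqref{eq:decode} give $p=0$.
Assign $X_i$ to agent $i$.
Under $u_i$, the pieces $X_i$ and $X_{i+1}$ have the same value, which is at least $M+D-4A$.
Every other piece has value at most $M+4A$.
Since $D\ge8A$, agent $i$ has a piece of maximum value.

Divide the rest of the cake into $n$ intervals that complete the bundles to length $1/n$, and give the first of them to agent $n$.
This adds $n-1$ cuts and changes no value under any $u_i$.
\end{proof}

\begin{lemma}\label{lem:decode}
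Let $\eps\le\gamma$.
In every equal-length $\eps$-envy-free allocation with at most $2n-2$ cuts, the first two cuts have scaled coordinates $M+z_1$ and $2M+z_2$ with $\|\alpha(z_1)-\beta(z_2)\|\le4n\eps/\gamma$.
\end{lemma}

\begin{proof}
Put $\eta=\eps/\gamma\le1$.
The allocation is $\eta$-envy-free under the signed measures $u_i$.
Averaging gives $u_i(C_i)\ge M-1>0$, so every bundle has positive length in the active region.
Every bundle also has positive length outside it, because $1/n>1/(2n)$.
Each of the two regions therefore has at least $n-1$ cuts in its interior, and hence exactly $n-1$.
Thus, the active region is divided into $n$ intervals $X_1,\dots,X_n$, one for each agent.

Each $X_k$ has scaled length at least $M-(2D+2A+1)$.
Consequently, the $k$th cut is at $kM+z_k$ with $|z_k|\le n(2D+2A+1)=M/3$.

Let $g$ be the number of agents $i$ who own $X_i$ or $X_{i+1}$.
Sum the inequalities $u_i(C_i)\ge u_i(X_i)-1$ and apply \eqref{eq:piece}.
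We obtain
\[
  nM+gD+2nA\ge nM+nD-2nA-n .
\]
Since $D>n(4A+1)$, this forces $g=n$.
If agent $i$ owns $X_{i+1}$, then agent $i+1$ must own the following piece, and so on around the cycle.
Hence, either every agent $i$ owns $X_i$, or every agent $i$ owns $X_{i+1}$.
In the first case all $p_i\ge-\eta$, and in the second case all $p_i\le\eta$.
Because the entries sum to zero, $\sum_i|p_i|\le2n\eta$.
The coefficients of $\Lambda_1$ and $\Lambda_2$ lie in $[0,2]$, so \eqref{eq:decode} gives the claim.
\end{proof}

\subsection{The Adversary}

Consider the profiles obtained from all chains with given $R$ and $K$, and assume that
\begin{equation}\label{eq:precision}
  \eps<\frac{\gamma}{4nL}.
\end{equation}
By \Cref{lem:decode,thm:curves}, the first two cuts of a correct output lie in slots of $k_{m-1}$ and $k_m$.
Thus, \emph{a correct output determines $k_m$}.

The slots correspond to disjoint intervals of the cake.
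The distribution functions of the valuations are strictly increasing, and they do not depend on the chain outside the interiors of these intervals.
The argument of a query, whether \textsc{Eval} or \textsc{Cut}, therefore determines which slot contains the point in question, if any.
We say that the query \emph{inspects} the station of that slot.
Its answer depends only on the record of this station.
A query that inspects no station has the same answer for all chains.

\begin{theorem}\label{thm:lower}
For every fixed $n\ge3$, we have $Q_n(\eps)=\Omega(\eps^{-2/3})$.
The bound holds for feasible profiles with piecewise constant densities in $[1/2,3/2]$.
\end{theorem}

\begin{proof}
Take $K=R^2$, so that the bound on the gaps of a chain is automatic.
Since $L=O(R^3)$, condition \eqref{eq:precision} holds for some odd $R=\Theta(\eps^{-1/3})$.
Suppose that a correct protocol always makes at most $K-4$ queries.

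Begin with the chain $(1,2,3)$.
We maintain that $k_m$ is the least uninspected station in $\{3,\dots,K\}$.
If a query inspects $k_m$, append the next uninspected station to the chain.
Then answer the query according to the current chain.
Appending a station changes only the record of the former last station, which no earlier query inspected.
Hence, all earlier answers remain valid.

When the protocol stops, at least two stations in $\{3,\dots,K\}$ are uninspected.
We can therefore append one more station without changing any answer.
This gives two profiles, both feasible by \Cref{lem:feasible}, on which the protocol has the same output.
Their chains have different last stations, a contradiction.
Thus, $Q_n(\eps)\ge R^2-3$.
\end{proof}

\begin{theorem}\label{thm:randomized}
Fix $n\ge3$.
Suppose that a randomized protocol returns an equal-length $\eps$-envy-free allocation with at most $2n-2$ cuts, with probability at least $2/3$, on every feasible profile with densities in $[1/2,3/2]$.
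Then it makes $\Omega(\eps^{-2/5})$ queries in the worst case.
\end{theorem}

\begin{proof}
Take $m=R^2$ and $K=m^2$.
Now $L=O(R^5)$, so \eqref{eq:precision} holds with $m=\Theta(\eps^{-2/5})$.
Divide the stations into $m$ consecutive groups of size $m$.
For $2\le i\le m$, choose $k_i$ independently and uniformly from the $i$th group.
By averaging, it suffices to show that a deterministic protocol with $q\le m/10$ queries identifies $k_m$ with probability less than $2/3$.

Disclose $k_0,k_1,k_2$ at the start.
Whenever the protocol inspects the last disclosed station, disclose the next one.
Call a query \emph{lucky} if it inspects an undisclosed station of the chain.
Until a lucky query occurs, the disclosed stations determine all answers, and $k_m$ remains undisclosed because $q+2<m$.
Condition on the disclosed stations and on the absence of lucky queries so far.
Then each undisclosed $k_i$ is uniform on the uninspected stations of its group.
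The next query is therefore lucky with probability at most $1/(m-q)$.
The same bound applies to a final guess of $k_m$.
The success probability is at most $(q+1)/(m-q)<2/3$.
\end{proof}

\section{A Nearly Matching Protocol for Three Agents}\label{sec:upper}

We now let $n=3$ and view the cake as a circle.
Two bundles will be disjoint arcs of length $1/3$, and the third will be the remainder.
Such a partition has at most four cuts.
We choose it using only agents $1$ and $2$, and agent $3$ then selects a bundle.

\subsection{Reduction to Three Lattice Walks}

Let $B$ be the least integer that is at least $6/\eps$ and not divisible by three.
For $i\in\{1,2\}$ and $1\le r\le B$, place a \emph{bead} of agent $i$ at $\textsc{Cut}_i((r-1/2)/B)$.
The position of a bead is queried only when it is needed.
A bead at $x\in[j/3,(j+1)/3)$ belongs to \emph{third $j$} and has \emph{offset} $x-j/3$.
The index $j$ is read modulo three.

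Order all $N=2B$ beads by offset, breaking ties by agent and third.
Let $y_t$ be the offset of the $t$th bead, and put $y_0=0$.
For a \emph{time} $t\in\{0,\dots,N\}$, let $V_j(t)$ be the arc from $j/3+y_t$ to $(j+1)/3+y_t$.
We say that this arc \emph{holds} the beads of third $j$ that are not among the first $t$, and the beads of third $j+1$ that are among the first $t$.
Let $g_j(t)\in\Z^2$ count the held beads of the two agents.
Then each $g_j$ is a lattice walk, and
\begin{equation}\label{eq:walks}
  g_0(t)+g_1(t)+g_2(t)=(B,B)
  \quad\text{and}\quad
  g_j(N)=g_{j+1}(0).
\end{equation}
An arc holds every bead in its interior and no bead outside its closure.
Hence, $g_j(t)_i$ differs from $B\,v_i(V_j(t))$ by at most one.

To \emph{probe} time $t$ is to determine $y_t$ and $g_0(t),g_1(t),g_2(t)$.

\begin{lemma}\label{lem:probe}
A probe takes $O(\log N)$ queries.
\end{lemma}

\begin{proof}
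The beads form six sorted lists, one for each agent and third.
Binary search finds their sizes, and one \textsc{Cut} query reads any entry.
We must select the first $t$ beads of their union.
Put $r=\lceil t/6\rceil$ and compare the $r$th entries of the lists that have one.
The smallest of these has rank at most $6r-5\le t$ in the union.
Select it and its predecessors in its list, delete them, and continue with $t-r$ in place of $t$.
There are $O(\log N)$ rounds.
\end{proof}

For $a,c\in\Z^2$, number the entries of $(a_i,\,c_i,\,B-a_i-c_i)$ by $0,1,2$, and let $S_i(a,c)$ be the set of positions of the maximum.
It has one or two elements because $3\nmid B$.
Let $\omega$ be the complex number of modulus one and argument $2\pi/3$, and define
\[
  \Psi(a,c)=\sum_{i=1}^2\frac1{|S_i(a,c)|}\sum_{k\in S_i(a,c)}\omega^k .
\]
The coefficients of $1,\omega,\omega^2$ are multiples of $1/2$ with sum two.
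They are not all equal, so $\Psi$ never vanishes.
Permuting the three entries gives
\begin{equation}\label{eq:symmetry}
  \Psi(c,(B,B)-a-c)=\omega^{-1}\Psi(a,c)
  \quad\text{and}\quad
  \Psi(c,a)=\omega\,\overline{\Psi(a,c)} .
\end{equation}

Call a set $X$ of pairs $(a,c)$ \emph{flat} if $\Psi(X)$ lies in an open half-plane bounded by a line through zero.
Write $S_i(X)$ for the union of the sets $S_i(a,c)$ over $X$.

\begin{lemma}\label{lem:flat}
If $X$ is not flat, then $|S_1(X)|\ge2$, $|S_2(X)|\ge2$, and $S_1(X)\cup S_2(X)=\{0,1,2\}$.
\end{lemma}

\begin{proof}
If $S_i(X)=\{k\}$, then the real part of $\omega^{-k}\Psi$ is at least $1/2$ on $X$.
If $k\notin S_1(X)\cup S_2(X)$, then this real part is $-1$ on $X$.
\end{proof}

A \emph{hit} is a triple $(j,s,t)$ with $s\le t$ such that the set of integer pairs within distance one of $(g_j(s),g_{j+1}(t))$ is not flat.

\begin{lemma}\label{lem:hit}
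Given a hit at probed times, four further queries yield an equal-length $\eps$-envy-free allocation with at most four cuts.
\end{lemma}

\begin{proof}
Since $0\le y_t-y_s<1/3$, the arcs $V_j(s)$ and $V_{j+1}(t)$ have disjoint interiors.
Take them and the remainder as bundles $0,1,2$.
Let $X$ be the set in the definition of a hit.
For $(a,c)\in X$, the numbers $a_i$, $c_i$, and $B-a_i-c_i$ differ from $B$ times the true bundle values by at most $2$, $2$, and $4$, respectively.
Thus, agent $i\in\{1,2\}$ has envy at most $6/B\le\eps$ with any bundle in $S_i(X)$.

Evaluate the bundles for agent $3$, and give this agent a best one.
By \Cref{lem:flat}, each $S_i(X)$ contains a remaining bundle, and together the two sets contain both.
Hence, agents $1$ and $2$ can be matched to the remaining bundles.
\end{proof}

The protocol stops as soon as the probed times contain a hit.
In the constructions below, we may therefore assume that they contain none.

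\subsection{Rerouting}

Fix a positive integer $\ell\le N$.
The protocol first probes $N$ and all multiples of $\ell$ up to $N$.
These times divide $[0,N]$ into closed \emph{blocks} of length at most $\ell$.

A \emph{link} of $g_j$ is the part of the walk between two distinct probed times in one block, traversed in either direction.
A \emph{route} in $g_j$ over $[u,v]$ is a sequence of links within $[u,v]$, each beginning at the lattice point where the preceding link ends.
The corresponding times need not agree.
An empty route stays at the point of some probed time in $[u,v]$.
The length of a route is its total number of steps.

A \emph{view} of such a route is a map $\psi=\Psi(\cdot,g_{j+1}(t))$ with a probed time $t\ge v$, or a map $\psi=\Psi(g_{j-1}(s),\cdot)$ with a probed time $s\le u$.
The \emph{box} of a block is the square of radius $\ell$ around the first point of $g_j$ in that block.
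It contains the walk throughout the block.
The block is \emph{quiet} for $\psi$ if $\psi$ maps the lattice points of its box into an open half-plane bounded by a line through zero.
This can be decided without queries.

\begin{lemma}\label{lem:quiet}
For every view, the boxes of the blocks that are not quiet cover $O(\ell^2)$ lattice points.
\end{lemma}

\begin{proof}
By \eqref{eq:symmetry}, it suffices to consider $\psi=\Psi(\cdot,c)$.
Two entries of $(a_i,c_i,B-a_i-c_i)$ are equal only if $a_i$ belongs to
\[
  E_i=\{c_i,\ B-2c_i,\ (B-c_i)/2\}.
\]
If a box misses $E_1\times E_2$, then its $i$th coordinate interval misses $E_i$ for some $i$.
The set $S_i(\cdot,c)$ is then a constant singleton on the box, and the block is quiet by \Cref{lem:flat}.
Every other box lies within distance $2\ell$ of one of the at most nine points of $E_1\times E_2$.
\end{proof}

A link is \emph{clear} for $\psi$ if it is a single step or lies in a quiet block.
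The values of $\psi$ along a clear link lie in an open half-plane bounded by a line through zero.
For a single step, this follows from the absence of hits.
The \emph{turn} of a clear link is the signed angle from its first value of $\psi$ to its last.
We measure angles in full revolutions, so the turn lies in $(-1/2,1/2)$.
Reversing the link negates its turn.
Splitting it at a probed time gives two clear links whose turns add up to the original turn.

A route is clear if all its links are clear, and its turn is the sum of their turns.
The protocol knows this number without further queries.
We write $\tau(P,c)$ for the turn of $P$ in the view $\Psi(\cdot,c)$, and $\tau(a,P)$ for its turn in the view $\Psi(a,\cdot)$.

The next lemma makes a route clear for a new view while preserving the information already obtained.

\begin{lemma}\label{lem:reroute}
Let $P$ be a route that is clear for a given set of at most two views, and let $\psi$ be another view.
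With $O(\ell^2\log N)$ probes, one can find a route $P'$ over the same time interval with the following properties.
\begin{enumerate}
  \item It has the same endpoints as $P$ and is no longer than $P$.
  \item It is clear for $\psi$ and for the given views.
  \item In each given view, its turn is congruent to that of $P$ modulo three.
\end{enumerate}
\end{lemma}

\begin{proof}
The \emph{state} of a position along $P$ consists of its lattice point and, for each given view, the turn of $P$ up to that position modulo three.
The states at the ends of links are known, and one probe determines the state at any other position.
The lattice point determines each turn modulo one.
Hence, at most nine states have the same lattice point.

We grow a directed tree of states, rooted at the initial state of $P$.
As long as the final state is missing, some link of $P$ begins at a state in the tree and ends at a state outside it.
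If this link is clear for $\psi$, add it and its final state to the tree.
This requires no probe.
Otherwise, use binary search within the link to find a single step from a state in the tree to a state outside it.
Add that step and its final state.

An addition of the second kind takes $O(\log N)$ probes.
It produces a new state whose point lies in the box of a block that is not quiet for $\psi$.
By \Cref{lem:quiet}, there are $O(\ell^2)$ such additions.

Let $P'$ be the path in the tree from the initial state to the final state.
Its links are clear for all the views, and they occupy nonoverlapping parts of $P$.
Consecutive links join at equal states.
Therefore, $P'$ has the required endpoints and turns.
\end{proof}

Let $P$ be a route in $g_j$ over $[0,u]$ from $a$ to $a'$, and let $Q$ be a route in $g_{j+1}$ over $[u,N]$ from $c$ to $c'$.
Call $(P,Q)$ a \emph{clear pair} if each route is clear for the two views given by the endpoints of the other.
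Its \emph{index} is
\[
  I(P,Q)=\tau(P,c)+\tau(a',Q)-\tau(P,c')-\tau(a,Q).
\]

\begin{lemma}\label{lem:pair}
Given a clear pair of routes of length at most $2N$ with $I(P,Q)\not\equiv0\pmod3$, one can find a hit with $O(\ell^2\log^2N)$ probes.
\end{lemma}

\begin{proof}
Neither route is empty, since otherwise the index would be zero.
If $P$ has more than one step, probe its middle position $b$ and split it into $P'$ and $P''$.
Apply \Cref{lem:reroute} to make $Q$ clear for $\Psi(b,\cdot)$, preserving its turns in the views of $a$ and $a'$.
This preserves the index modulo three, and now
\[
  I(P,Q)=I(P',Q)+I(P'',Q).
\]
Continue with a half whose index is nonzero modulo three.
After $O(\log N)$ rounds, $P$ is a single step and is therefore clear for every view.
We can then halve $Q$ in the same way, without rerouting, until it is also a single step.

The four pairs of endpoints now lie within distance one of $(a,c)$.
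If they formed a flat set, the four turns would cancel.
Thus, the times of $a$ and $c$ give a hit.
\end{proof}

\subsection{Binary Search Modulo Three}

\begin{theorem}\label{thm:upper}
For three agents with arbitrary nonatomic valuations, a deterministic protocol finds an equal-length $\eps$-envy-free allocation with at most four cuts using $O(\eps^{-2/3}\log^{5/3}(1/\eps))$ queries.
\end{theorem}

\begin{proof}
Put $\Delta_t=\Psi(g_0(t),g_1(t))$, and let $\theta_t\in\R/\Z$ be the angle from $\Delta_0$ to $\Delta_t$.
By \eqref{eq:walks} and \eqref{eq:symmetry},
\begin{equation}\label{eq:diagonal}
  \Psi(g_j(t),g_{j+1}(t))=\omega^{-j}\Delta_t
  \quad\text{and}\quad
  \theta_N=-1/3 .
\end{equation}

A \emph{frame} at a probed time $t$ consists of routes $P_0,P_1,P_2$.
The route $P_j$ lies in $g_j$ over $[0,t]$, leads from $g_j(0)$ to $g_j(t)$, and has length at most $t$.
It must be clear for the views of $g_{j+1}(t)$ and $g_{j+1}(N)$.
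Starting from the initial parts of the three walks, six applications of \Cref{lem:reroute} produce a frame.
Define its \emph{count} by
\[
  J=\sum_{j=0}^2\Bigl(\tau(P_j,g_{j+1}(t))-\tau(P_j,g_{j+1}(N))\Bigr)-3\theta_t\pmod3 .
\]
The frame at time $0$ has count zero, and every frame at time $N$ has count one.
Perform a binary search, constructing and keeping one frame at each tested time.
We obtain a frame $(P_j)$ at some time $t$ with count zero and a frame $(P'_j)$ at time $t+1$ with nonzero count.

We first extend $(P_j)$ to time $t+1$.
Write $o_j=g_j(0)$, $a_j=g_j(t)$, and $a'_j=g_j(t+1)$, and let $E_j$ be the step from $a_j$ to $a'_j$.
Note that $g_{j+1}(N)=o_{j-1}$.
Use \Cref{lem:reroute} to make $P_j$ clear for the view of $a'_{j+1}$ while preserving its two turns in the count.
Then $(P_j,E_{j+1})$ is a clear pair.
If its index is nonzero modulo three for some $j$, \Cref{lem:pair} finds a hit.
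We may therefore assume that, for all $j$,
\begin{equation}\label{eq:strip}
  \tau(P_j,a'_{j+1})-\tau(P_j,a_{j+1})\equiv\tau(a_j,E_{j+1})-\tau(o_j,E_{j+1})\pmod3 .
\end{equation}

Since $(j,t,t)$ is not a hit, the pairs $(a_j,a_{j+1})$, $(a_j,a'_{j+1})$, and $(a'_j,a'_{j+1})$ form a flat set.
Let $\delta\in(-1/2,1/2)$ be the angle from $\Delta_t$ to $\Delta_{t+1}$.
By \eqref{eq:diagonal}, for all $j$,
\begin{equation}\label{eq:triangle}
  \tau(a_j,E_{j+1})+\tau(E_j,a'_{j+1})=\delta .
\end{equation}
The second identity in \eqref{eq:symmetry} reverses angles, so
\begin{equation}\label{eq:swap}
  \tau(o_{j-1},E_j)+\tau(E_j,o_{j-1})=0 .
\end{equation}
The concatenations $P_jE_j$ form a frame at time $t+1$.
Modulo three, its count exceeds that of $(P_j)$ by
\begin{align*}
  &\sum_{j=0}^2\Bigl(\tau(P_j,a'_{j+1})-\tau(P_j,a_{j+1})+\tau(E_j,a'_{j+1})-\tau(E_j,o_{j-1})\Bigr)-3\delta\\
  &\qquad\equiv\sum_{j=0}^2\Bigl(\delta-\tau(o_j,E_{j+1})-\tau(E_j,o_{j-1})\Bigr)-3\delta=0 .
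\end{align*}
Here the congruence uses \eqref{eq:strip} and \eqref{eq:triangle}, and the equality uses \eqref{eq:swap}.

We now have two frames at time $t+1$ with different counts.
Let $Z_j$ be the closed route that follows $P'_j$ and returns along $P_jE_j$ in reverse.
It has length at most $2N$.
Subtracting the two counts shows that, for some $j$,
\[
  \tau(Z_j,g_{j+1}(t+1))\not\equiv\tau(Z_j,g_{j+1}(N))\pmod3 .
\]
Apply \Cref{lem:reroute} to the part of $g_{j+1}$ from time $t+1$ to time $N$, obtaining a route $Q$ that is clear for the view of $o_j$.
Both endpoints of $Z_j$ are $o_j$.
Thus, $(Z_j,Q)$ is a clear pair, the two turns of $Q$ cancel in its index, and the index is nonzero modulo three.
\Cref{lem:pair} finds a hit, and \Cref{lem:hit} gives the allocation.

The protocol makes $O(N/\ell+\ell^2\log^2N)$ probes.
For $\ell=\lceil(N/\log^2N)^{1/3}\rceil$, this is $O(N^{2/3}\log^{2/3}N)$.
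Since $N=O(1/\eps)$, the query bound follows from \Cref{lem:probe}.
\end{proof}

\subsection{Two Easier Problems}

For comparison, ordinary binary search suffices if we remove one agent or relax envy-freeness to proportionality.
The first protocol below discretizes Austin's procedure \cite{austin}, in the spirit of \cite{branzei_nisan}.

\begin{proposition}\label{prop:easy}
With $O(\log^2(1/\eps))$ queries, one can find an equal-length $\eps$-envy-free allocation for two agents with at most two cuts.
The same bound holds for an equal-length $\eps$-proportional allocation for three agents with at most four cuts.
\end{proposition}

\begin{proof}
Use $B=\Theta(1/\eps)$ beads per agent, with $3\nmid B$ and a sufficiently large constant.
To divide an arc between two agents, slide a window of half its length from its first half to its second half.
Process the first agent's $b$ beads in the arc one at a time, in order of offset.
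The number held by the window changes in unit steps from some $x$ to $b-x$.
Binary search finds a position where it is within $1/2$ of $b/2$.
The first agent's values for the window and the remainder then differ by $O(1/B)$, and the second agent chooses.
Each position is probed as in \Cref{lem:probe}.
Taking the arc to be $[0,1]$ proves the first claim.

For the second claim, define the arcs $V_j(t)$ using the beads of all three agents.
An agent accepts an arc that holds more than $B/3$ of that agent's beads.
Every agent accepts some $V_j(0)$.
If each of these three arcs is accepted by at least two agents, Hall's theorem gives the allocation.
Otherwise, one of them is accepted by at most one agent.
If it is accepted by none, slide it around the circle toward an accepted arc.
Binary search finds two consecutive positions, of which only the second is accepted.
Since a step moves one bead, exactly one agent accepts it.

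In either remaining case, we have an arc accepted by exactly one agent.
Give it to that agent, who values it at least $1/3-1/B$.
The other two value the complementary arc at least $2/3-1/B$, and they divide it by the first protocol.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For three agents and four cuts, the deterministic query complexity of equal-length $\eps$-envy-free division is $\eps^{-2/3}$ up to a factor of $O(\log^{5/3}(1/\eps))$.
For every fixed $n\ge3$ and $2n-2$ cuts, deterministic protocols need $\Omega(\eps^{-2/3})$ queries and randomized protocols need $\Omega(\eps^{-2/5})$ queries.

Our bounds leave three questions open.
For four agents and six cuts, they place the deterministic exponent between $2/3$ and $1$.
For three agents and four cuts, they place the randomized exponent between $2/5$ and $2/3$.
Finally, we do not know whether a fifth cut allows three agents to use polylogarithmically many queries.

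\end{document}
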